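# Data variability drives feature learning and neural collapse in deep Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On clustered data, an infinitely wide Bayesian network cannot adapt its hidden layers to the variability within the clusters. We determine what happens when the widths are instead proportional to the number of training samples. We prove an explicit variational formula for the evidence, the hidden representations and the predictive distribution. It holds for any fixed depth and number of clusters, any bounded smooth activation, and every load (ratio of samples to width). On the binary task of Lindner et al., the representation adapts at order one although the network is in the standard, "lazy" scaling. The adaptation is driven by the variability and does not depend on the labels. It occurs at every positive load and makes the kernel renormalization formula for the evidence wrong by an exponential factor. As the label noise vanishes, it produces a sharp transition to neural collapse. A critically initialized erf network with at least two hidden layers collapses at every load above $2/\pi$.

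## I. Introduction

At infinite width, Bayesian inference in a neural network is regression with a fixed kernel, the neural network Gaussian process (NNGP) [1]. Lindner, Dahmen, Krämer and Helias [2] studied this limit for classification data, whose overlap matrix consists of class blocks of order one and small fluctuations. They computed perturbatively how the fluctuations limit the predictor. They left open the predictive variance and the way variability interacts with the adaptation of the kernel at finite width.

The natural setting for the second question is the proportional limit, in which widths and sample size grow together. Linear networks are solved there [3,4]. There are also expansions for weakly non-linear activations [5] and a rigorous reduction to a linear model for matched teacher and student networks on Gaussian inputs [6].

For general data, the leading description is kernel renormalization, in which the NNGP kernel is modified by one scalar per layer [7,8]. It was conjectured to be exact for one hidden layer [7]. Recent work finds that it holds up to a critical load, beyond which finitely many units condense while the others remain prior-like [9]. Order-one changes of a whole layer have instead been associated with mean-field scaling of the output [10]. Adaptive kernels have also been described by approximate field theories [11] and by large deviations at fixed sample size [12].

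Here we solve the proportional limit rigorously for deep non-linear networks on clustered data, and find a different mechanism. Section II defines the network and the data. Section III A states the general solution. Section III B applies it to the binary task of [2], and Section III C locates the collapse transition. Section IV discusses the scope of the results. The proofs are in the appendices.

## II. Setup

### A. Bayesian inference at proportional width

Let $X\in\mathbb R^{N_0\times D}$ contain $D$ training inputs. A network with $L$ hidden layers computes

$$\Phi_0=\frac{\sigma_0X}{\sqrt{N_0}},\qquad H_l=W_l\Phi_{l-1},\qquad \Phi_l=\frac{\sigma_l\,\phi(H_l)}{\sqrt{N_l}},\qquad f=U\Phi_L .\tag{1}$$

Under the prior, the entries of $W_l\in\mathbb R^{N_l\times N_{l-1}}$ and $U\in\mathbb R^{1\times N_L}$ are independent standard Gaussians. The gains $\sigma_l>0$ are fixed. The activation is non-constant and $C^2$, with $\phi,\phi',\phi''$ bounded. The kernel of layer $l$ is $K_l=\Phi_l^\top\Phi_l$.

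The likelihood is Gaussian with variance $\lambda>0$. Integrating out $U$ gives the evidence

$$p(y|X)=(2\pi)^{-D/2}\,\mathbb E_W\Big[\det(\lambda+K_L)^{-1/2}\,e^{-\frac12y^\top(\lambda+K_L)^{-1}y}\Big].\tag{2}$$

We let $D\to\infty$ at fixed $L$, with $N_l/D\to\nu_l$. Here $0<\nu_l<\infty$ for $l\ge1$, and $0<\nu_0\le\infty$. The load of layer $l$ is $1/\nu_l$.

### B. Our contribution

We characterize the posterior of (1) at every load and depth. We then show that variability causes order-one feature learning, and we find the exact threshold at which the within-class variability is eliminated. This elimination is the first property of neural collapse [13]; see [14] for deep linear networks.

The proof draws on ideas from the study of random networks. Propagating approximate orthogonality through the layers is due to Fan and Wang [15]. Unit-dependent offsets were treated by Adlam, Levinson and Pennington [16]. Deterministic equivalents for log-determinants appear in [17], and concentration through convex decomposition in [18]. Those works concern typical random weights. The posterior here lives on weights that are exponentially unlikely under the prior, and our main step is to identify them.

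### C. Clustered data

Sample $\alpha$ belongs to a prescribed cluster $c=c(\alpha)\in\{1,\dots,M\}$. The number $M$ is fixed, and the cluster fractions converge to $\pi_c>0$. Inputs and labels are

$$X_{j\alpha}=e_{jc}+\sqrt{\tau_{jc}}\;n_{j\alpha},\qquad y_\alpha=\bar y_c ,\tag{3}$$

with fixed numbers $\bar y_c$. We assume the following.

- The $n_{j\alpha}$ are independent with mean zero and variance one. They are either all Gaussian or uniformly bounded, and their law depends on $\alpha$ only through $c$.
- The variance vectors $\tau_j\in\mathbb R^M$ are uniformly bounded. Their empirical law converges to some $\mu_0$, and $s_{0,c}:=\sigma_0^2\int\tau_c\,d\mu_0>0$.
- The overlap matrix $\sigma_0^2e^\top e/N_0$ of the centers converges to a positive definite matrix $b_0$.

Test inputs are further independent draws from (3).

In the binary task of [2], each pixel agrees with $y_\alpha$ times a fixed sign pattern with probability $p$. Assume $u=(2p-1)^2\in(0,1)$. For odd $\phi$, replacing $(x_\alpha,y_\alpha)$ by $(y_\alpha x_\alpha,1)$ leaves the posterior unchanged. This task is therefore the case

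$$M=1,\qquad b_0=\sigma_0^2u,\qquad s_0=\sigma_0^2(1-u).$$

## III. Results

### A. Effective action and posterior

Consider a unit whose input has mean $g$ and variance $s$ across a cluster. With $\zeta$ a standard Gaussian, define

$$m=\mathbb E\phi(g+\sqrt s\zeta),\quad a=\mathbb E\phi'(g+\sqrt s\zeta),\quad v=\operatorname{Var}\phi(g+\sqrt s\zeta),\quad r=v-sa^2\ge0 .$$

Thus $sa^2$ is the variability that the unit transmits linearly, and $r$ is the non-linear remainder.

The first order parameter of layer $l\ge1$ is a probability law $\mu_l$ on $\mathbb R^M$. Write $\langle\cdot\rangle_l$ for the average over $\gamma\sim\mu_l$. Put $g=b_{l-1}^{1/2}\gamma$, and let $m_c,a_c,v_c,r_c$ be the functions above evaluated at $(g_c,s_{l-1,c})$. The overlaps and variabilities propagate forward:

$$b_l=\sigma_l^2\langle mm^\top\rangle_l,\qquad s_l=\sigma_l^2\langle v\rangle_l .\tag{4}$$

For $l=0$, the average is over $\tau\sim\mu_0$, and we set $a=0$ and $r=\tau$.

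The second order parameter $Z_l$ is a function of $\gamma$ (of $\tau$ if $l=0$). Its values are $M\times M$ matrices with $0\prec Z_l\preceq I$. Starting from the all-ones matrix $T_L$, we propagate backward:

$$Y_l=\sigma_l^2\,T_l^{1/2}Z_lT_l^{1/2},\qquad T_{l-1}=\langle Y_l\circ aa^\top\rangle_l,\qquad S_c=\sum_{l=0}^L\langle (Y_l)_{cc}\,r_c\rangle_l ,\tag{5}$$

where $\circ$ is the entrywise product.

Let $h(Z)=\operatorname{tr}Z-M-\ln\det Z\ge0$, and let $\mathcal N$ be the standard Gaussian law. The action is

$$\mathcal A(\mu,Z)=\sum_c\pi_c\ln(\lambda+S_c)+\sum_{l=0}^L\nu_l\langle h(Z_l)\rangle_l+2\sum_{l=1}^L\nu_l\,\mathrm{KL}(\mu_l\|\mathcal N).\tag{6}$$

If $\nu_0=\infty$, we fix $Z_0=I$ and omit its term.

**Theorem 1.** *The action attains its minimum $F$, and in probability over the data*

$$-\tfrac2D\ln p(y|X)\longrightarrow\ln2\pi+F .$$

*Draw the hidden weights from the posterior. There is a minimizer of $\mathcal A$, possibly depending on the draw, for which the following hold in probability, for $1\le l\le L$.*

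*(a) Assign to each unit of layer $l$ the vector of its preactivations averaged over each training cluster. The bounded-Lipschitz distance between the empirical law of these vectors and the law of $b_{l-1}^{1/2}\gamma$, $\gamma\sim\mu_l$, tends to zero.*

*(b) For any two prescribed training or test samples $\alpha,\beta$,*

$$(K_l)_{\alpha\beta}=(b_l)_{c(\alpha)c(\beta)}+\delta_{\alpha\beta}\,s_{l,c(\alpha)}+o(1).$$

*(c) Given the hidden weights, the posterior output at a test input from cluster $c$ is Gaussian with mean $\bar y_c+O_P(D^{-1/2})$ and variance $S_c+o(1)$.*

The labels do not appear in (6). Fitting $M$ label values contributes only $O(1)$ to the exponent in (2), whereas the determinant contributes $O(D)$. The determinant rewards representations that vary little within a cluster. Each unit can reduce its variability by changing its $M$ mean inputs, at a prior cost of $O(1)$. At proportional width, the total cost and the total reward have the same order.

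### B. Application to the binary task

For $M=1$ we write $z_l$ for $Z_l$. Equation (5) becomes $S=S_L$, where the subscript now denotes the layer:

$$S_0=\sigma_0^2\langle z_0\tau\rangle_0,\qquad S_l=\sigma_l^2\big\langle z_l\,(a^2S_{l-1}+r)\big\rangle_l\le s_l .\tag{7}$$

The minimum $F$ is concave in $\lambda$, and each minimizer supplies the supergradient $1/(\lambda+S)$. Hence $S$ is unique for all but countably many $\lambda$. For such $\lambda$, the predictive distribution of the output converges to a Gaussian with the correct label as its mean and with variance $S$.

Kernel renormalization [7] predicts, for one hidden layer and with $K^\infty=\mathbb E_WK_1$,

$$-2\ln p_{\rm KR}=D\ln2\pi+\min_{Q>0}\Big[N_1h(Q)+\ln\det(\lambda+QK^\infty)+y^\top(\lambda+QK^\infty)^{-1}y\Big].\tag{8}$$

**Theorem 2.** *Let $M=1$, and suppose $\phi$ has limits at $\pm\infty$. The following hold at every positive load.*

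*(a) Put $w=a^2S_{L-1}+r$ in the last layer and $t=\sigma_L^2/[\nu_L(\lambda+S)]$. Every minimizer satisfies*

$$z_L=\frac1{1+tw},\qquad d\mu_L\propto\frac{d\mathcal N}{\sqrt{1+tw}},\qquad \frac S{\lambda+S}<\nu_L .\tag{9}$$

*The law $\mu_L$ is not Gaussian.*

*(b) If $L=1$, there is $\epsilon>0$ such that $p(y|X)\ge e^{\epsilon D}p_{\rm KR}$ with probability tending to one. If also $\nu_0=\infty$, the variability $s_1$ is strictly below its NNGP value.*

For example, when $L=1$ and $\nu_0=\infty$, the predictive variance solves

$$S=\sigma_1^2\,\frac{\mathbb E\,[v\,(1+tv)^{-3/2}]}{\mathbb E\,[(1+tv)^{-1/2}]},\qquad v=v(\sqrt{b_0}\,\zeta,s_0).$$

Freezing the hidden layers at $\mu_l=\mathcal N$, $z_l=1$, as in the NNGP, leaves the floor $S\ge\sigma_L^2\langle r\rangle_L>0$ for every ratio $D/N_0$. By (9), the true variance tends to zero as the load grows.

Formula (8) was motivated by a Breuer–Major theorem whose summability hypothesis clustered data do not satisfy. It is nevertheless applied to classification data. Theorem 2 shows that it can then fail at arbitrarily small load.

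### C. The collapse transition

We now let $\lambda\to0$ after $D\to\infty$. Take $M=1$, equal widths $\nu_1=\dots=\nu_L=\nu$, and $\sigma_1=\dots=\sigma_{L-1}=\sigma_w$. For $\phi=\tanh$ put $\theta=0$. For $\phi=\operatorname{erf}$ put

$$\theta=\frac{2b_0}{1+4s_0}\quad(L=1),\qquad\theta=\max\Big\{\frac{2b_0}{1+4s_0},\;2\sigma_w^2\Big\}\quad(L\ge2).\tag{10}$$

**Theorem 3.** *For these two activations, the following hold as $\lambda\to0$, uniformly over minimizers.*

*(a) If $\theta<\max(1,\nu)$, every $s_l$ stays bounded away from zero. If in addition $\nu>1$, so does $S$.*

*(b) If $\theta>\max(1,\nu)$, then $\min_{1\le l\le L}(\sigma_l^2-b_l)\to0$. Consequently,*

$$\min_{1\le l\le L}s_l/b_l\to0,\qquad s_L\to0,\qquad S\to0 .$$

In case (b), almost all units of some layer saturate, and that layer represents each class by a single binary codeword.

The critical gain for erf is $\sigma_w^2=\pi/4$. At this gain, every network with $L\ge2$ collapses at loads above $2/\pi$, however small $b_0>0$ is. The threshold equals $2/\pi$ whenever $2b_0/(1+4s_0)\le\pi/2$. It therefore lies below the interpolation threshold of the readout, which is at load one.

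For the parameters $\sigma_0=1$, $p=0.8$ used in [2], the first term in (10) is about $0.2$. With these data a single hidden layer never collapses, while two hidden layers do. A tanh network does not collapse at any fixed depth or load.

## IV. Discussion

At infinite width, data variability is a fixed obstacle to prediction. At proportional width it determines the learned representation. The mechanism involves the whole population of units and has no onset threshold, which distinguishes it from condensation [9]. It requires neither mean-field scaling nor information from the labels, which distinguishes it from the coding schemes of [10].

Our results assume labels that are constant on clusters. Labels that vary within a cluster can contribute $O(D)$ to (2), and condensation may then coexist with the present mechanism. Unbounded activations are not covered, because a single unit can then change $b_l$ at order one. We have not determined the leading correction to the mean predictor, the uniqueness of $\mu$, or the behavior at $\theta=\max(1,\nu)$.

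## Appendices

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. Constants $C$ do not depend on $D$ or on the weights.

Let $\Pi$ be the $M\times D$ cluster indicator matrix. For an $M\times M$ matrix $T$ and a $D\times D$ matrix $B$, the matrix $T\circ B$ has entries $T_{c(\alpha)c(\beta)}B_{\alpha\beta}$. A vector in $\mathbb R^M$ added to a $D\times D$ matrix is read as the corresponding diagonal matrix.

We use the Efron–Stein and Gaussian Poincaré inequalities, net bounds for sub-Gaussian matrices, and the following concentration facts [19].

- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- The distance of that vector to a set of measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.
- A convex 1-Lipschitz function of independent, uniformly bounded variables deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/C}$ (Talagrand).

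### A. The determinant of a sum of independent terms

**Lemma 1.** *Let $\Lambda\succeq I/C$ be deterministic. Let $V_1,\dots,V_n$ be independent $D\times M$ matrices, with $n\le CD$. Suppose that, for every deterministic symmetric $G$,*

$$\|\mathbb EV_iV_i^\top\|\le C/D,\qquad \mathbb E\,|V_i^\top GV_i-\mathbb EV_i^\top GV_i|^2\le C\|G\|^2/D .$$

*Then*

$$\mathbb E\ln\det\Big(\Lambda+\sum_iV_iV_i^\top\Big)=\min_{0\prec Z_i\preceq I}\Big\{\ln\det\Big(\Lambda+\sum_i\mathbb EV_iZ_iV_i^\top\Big)+\sum_ih(Z_i)\Big\}+O(\sqrt D).$$

*Proof.* Fix deterministic $Z_i$ and set

$$A_i=\mathbb EV_iZ_iV_i^\top,\qquad G_i=\Big(\Lambda+\sum_{j<i}A_j+\sum_{j>i}V_jV_j^\top\Big)^{-1}.$$

Replace the terms one at a time, as in Lindeberg's method. The difference between $\mathbb E\ln\det(\Lambda+\sum V_iV_i^\top)$ and $\ln\det(\Lambda+\sum A_i)$ is

$$\sum_i\mathbb E\big[\ln\det(I+V_i^\top G_iV_i)-\ln\det(I+G_iA_i)\big].\tag{A1}$$

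Let $Q_i=\mathbb EV_i^\top G_iV_i$, which depends only on $Z_1,\dots,Z_{i-1}$. Resampling one $V_j$ changes $G_i$ by a matrix of bounded norm and rank at most $2M$. By the first hypothesis, it changes $\mathbb E[V_i^\top G_iV_i\mid G_i]$ by $O(1/D)$. Efron–Stein and the second hypothesis then give $\mathbb E|V_i^\top G_iV_i-Q_i|^2\le C/D$.

Since $\|A_i\|\le C/D$, we also have $\mathbb E\ln\det(I+G_iA_i)=\operatorname{tr}(Z_iQ_i)+O(1/D)$. The $i$th term of (A1) is therefore

$$\ln\det(I+Q_i)-\operatorname{tr}(Z_iQ_i)+O(D^{-1/2}).$$

Its main part is at most $h(Z_i)$, with equality at $Z_i=(I+Q_i)^{-1}$. The inequality proves the upper bound. Choosing $Z_1,Z_2,\dots$ successively to achieve equality proves the lower bound. ∎

### B. Separating cluster means from fluctuations

Set $P_0=\sigma_0e/\sqrt{N_0}$. Given $P_{l-1}$, write $b_{l-1}=P_{l-1}^\top P_{l-1}$ and $P_{l-1}=Ob_{l-1}^{1/2}$, where $O$ has $M$ orthonormal columns. Let $\gamma_i$ be the rows of $\Gamma_l=W_lO$, and let $\hat\mu_l$ be their empirical law. Define

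$$g_i=b_{l-1}^{1/2}\gamma_i,\qquad (P_l)_{ic}=\frac{\sigma_l\,m(g_{ic},s_{l-1,c})}{\sqrt{N_l}} .$$

In Appendices B and C, the quantities in (4) and (5) are computed from $\hat\mu$ and the finite-size input statistics. This is consistent with $b_l=P_l^\top P_l$. For $0\le l\le L$, put

$$\Xi_l=\Phi_l-P_l\Pi,\qquad B_l=\Xi_l^\top\Xi_l .$$

The matrix $O$ depends only on earlier layers. Under the prior, $\Gamma_1,\dots,\Gamma_L$ are therefore independent standard Gaussian matrices. They do not depend on the pixel noise.

Call $\Xi_l$ *regular* if

$$\|\Xi_l\|\le C,\qquad\sum_\alpha\Big(\sqrt{(B_l)_{\alpha\alpha}}-\sqrt{s_{l,c(\alpha)}}\Big)^2\le C,\qquad\sum_{\alpha\ne\beta}(B_l)_{\alpha\beta}^4\le C.\tag{B1}$$

A perturbation of $\Xi_l$ with bounded Frobenius norm preserves regularity, with a larger constant. Indeed, it changes both $B_l$ and the vector of column norms by a bounded amount in $|\cdot|$.

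For the input layer, $\|\Xi_0\|\le C$ with probability tending to one. The summands in the two sums have expectations $O(1/N_0)$ and $O(1/N_0^2)$. Thus $\Xi_0$ is regular with probability arbitrarily close to one if $C$ is large enough.

Now condition on the data and on the layers before $l$. Abbreviate $\Xi=\Xi_{l-1}$, $B=B_{l-1}$ and $s=s_{l-1}$. Let $\Gamma'$ be an independent copy of $\Gamma_l$. Then $W'=W_l+(\Gamma'-\Gamma_l)O^\top$ is a standard Gaussian matrix independent of $\Gamma_l$, and

$$H_l=\Gamma_lb_{l-1}^{1/2}\Pi+W'\Xi+(\Gamma_l-\Gamma')O^\top\Xi.\tag{B2}$$

Write $\mathbb E'$ for the average over $W'$ and put

$$\Phi'=\frac{\sigma_l}{\sqrt{N_l}}\,\phi\big(\Gamma_lb_{l-1}^{1/2}\Pi+W'\Xi\big),\qquad \Xi'=\Phi'-\mathbb E'\Phi'.$$

Given $\Gamma_l$, the rows $u_i$ of $\Xi'$ are independent and centered. If $\Xi$ is regular, the map $W'\mapsto\Xi'$ is $CD^{-1/2}$-Lipschitz in Frobenius norm.

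**Lemma 2.** *Suppose $\Xi$ is regular.*

*(i) Uniformly in $\Gamma_l$, with $a_i,r_i\in\mathbb R^M$ evaluated at $\gamma_i$,*

$$\mathbb E'u_iu_i^\top=\frac{\sigma_l^2}{N_l}\big[(a_ia_i^\top)\circ B+r_i+\Delta_i\big],\qquad|\Delta_i|\le C .$$

*(ii) Fix $R>0$. Outside an event of probability $Ce^{-RD}$, we have $|\Xi_l-\Xi'|\le C$ and $\Xi_l$ is regular. Moreover, the cluster averages $\bar g_i$ of the rows of $H_l$ satisfy $\sum_i|\bar g_i-g_i|^2\le C$. The constants depend on $R$.*

*Proof.* Let $d_\alpha=|\sqrt{B_{\alpha\alpha}}-\sqrt{s_{c(\alpha)}}|$. The functions $m$, $a$ and $\sqrt v$ are bounded, and Lipschitz in $\sqrt s$ uniformly in $g$.

(i) Consider $\operatorname{Cov}(\phi(g+\xi),\phi(g'+\xi'))$ as a function of the covariance of the centered Gaussians $\xi,\xi'$, at fixed variances. It vanishes at zero. By Gaussian integration by parts, its first two derivatives are $\mathbb E[\phi'\phi']$ and $\mathbb E[\phi''\phi'']$. Taylor's formula gives

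$$|(\Delta_i)_{\alpha\beta}|\le CB_{\alpha\beta}^2+C|B_{\alpha\beta}|(d_\alpha+d_\beta)\qquad(\alpha\neq\beta).$$

On the diagonal, $|(\Delta_i)_{\alpha\alpha}|\le Cd_\alpha$. Square and sum, using (B1) and $\sum_\beta B_{\alpha\beta}^2\le\|B\|^2$.

(ii) By a chi-square tail bound, $|\Gamma_l-\Gamma'|\le C\sqrt D$ outside an event of probability $e^{-RD}$. Then (B2) gives $|\Phi_l-\Phi'|\le C$. Also $|\mathbb E'\Phi'-P_l\Pi|^2\le C\sum d_\alpha^2\le C$. Hence $|\Xi_l-\Xi'|\le C$.

Each cluster average of the columns of $\Xi$ has norm $O(D^{-1/2})$. Since $\bar g_i-g_i$ is obtained by applying row $i$ of $W_l$ to these averages, another chi-square bound proves the claim on $\bar g_i$.

We next show that $\Xi'$ is regular with conditional probability at least $1/2$.

- For unit vectors $x,x'$, the centered variable $x^\top\Xi'x'$ is sub-Gaussian at scale $CD^{-1/2}$. A net argument bounds $\|\Xi'\|$.
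- Each entry of $B'=\Xi'^\top\Xi'$ is a sum of $N_l$ independent terms bounded by $C/N_l$. For $\alpha\ne\beta$ its mean is $O(|B_{\alpha\beta}|)$. So $\mathbb E'(B'_{\alpha\beta})^4\le C(B_{\alpha\beta}^4+D^{-2})$.
- The norm of column $\alpha$ has variance $O(1/D)$, by the Poincaré inequality. Its root mean square differs from $\sqrt{s_{l,c(\alpha)}}$ by at most $Cd_\alpha$.

Both sums in (B1) thus have bounded expectation, and Markov's inequality gives the claim.

Outside an event of probability $e^{-RD}$, the matrix $W'$ is therefore within $\sqrt{2RD}$ of one that produces a regular $\Xi'$. By the Lipschitz bound, $\Xi'$ and $\Xi_l$ are then within bounded Frobenius distance of a regular matrix. ∎

### C. The determinant of the deep kernel

For $A>1$, let $\mathcal K_A$ consist of the pairs $(\Lambda,T)$ with $\Lambda$ diagonal, $A^{-1}\le\Lambda_\alpha\le A$, and $0\preceq T\preceq AI$. Set

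$$\Psi_l(\Lambda,T)=\tfrac1D\ln\det(\Lambda+T\circ B_l).$$

Define $\bar\Psi_{-1}(\Lambda,T)=D^{-1}\ln\det\Lambda$ and, with $Y=\sigma_l^2T^{1/2}ZT^{1/2}$,

$$\bar\Psi_l(\Lambda,T)=\inf_Z\Big\{\bar\Psi_{l-1}\big(\Lambda+(\langle Y_{cc}r_c\rangle_l)_c,\;\langle Y\circ aa^\top\rangle_l\big)+\tfrac{N_l}D\langle h(Z)\rangle_l\Big\}.\tag{C1}$$

As before, $Z=I$ in layer zero if $\nu_0=\infty$.

We need two Lipschitz bounds on $\mathcal K_A$. First, $T\circ\Xi^\top\Xi=J^\top J$, where $J$ stacks the matrices $\Xi\operatorname{diag}(\Pi^\top t_k)$ over the columns $t_k$ of $T^{1/2}$. So $D\Psi_l-\ln\det\Lambda$ is the sum of $\ln(1+x^2)$ over the at most $D$ singular values $x$ of $J\Lambda^{-1/2}$. By the Hoffman–Wielandt inequality,

$$D\Psi_l\ \text{ is }\ C\sqrt D\text{-Lipschitz in }\Xi_l.\tag{C2}$$

Second, changing $\Lambda$ and $T$ by $\epsilon$ in operator norm changes $\Psi_l$ by at most $C\epsilon(1+\operatorname{tr}B_l/D)$. The set $\mathcal K_A$ has an $\epsilon$-net of size $e^{C_\epsilon D}$. A pointwise deviation bound $Ce^{-\epsilon^2D^2/C}$ therefore gives a uniform one.

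**Lemma 3.** *For every $A$, we have $\sup_{\mathcal K_A}|\Psi_0-\bar\Psi_0|\to0$ in probability. Consider data along which this convergence holds and $\Xi_0$ is regular. For all $A,R,\epsilon$ and large $D$, outside an event of prior probability $Ce^{-RD}$, the conclusions of Lemma 2 hold in every hidden layer and*

$$\max_l\,\sup_{\mathcal K_A}|\Psi_l-\bar\Psi_l|\le\epsilon .$$

*Proof.* We begin with the induction step for $l\ge1$. By Lemma 2(ii) and (C2), replacing $\Xi_l$ with $\Xi'$ changes $\Psi_l$ by $O(D^{-1/2})$. After this replacement, $D\Psi_l$ is $C$-Lipschitz in $W'$, and $\operatorname{tr}B'\le CD$. Thus $\Psi_l$ is uniformly close to its $\mathbb E'$-mean, outside an event of probability $e^{-D^2/C}$.

To compute the mean, write

$$T\circ B'=\sum_iV_iV_i^\top,\qquad V_i=\operatorname{diag}(u_i)\Pi^\top T^{1/2}.$$

Since $|u_i|\le C$, the Poincaré inequality gives $\|\mathbb E'u_iu_i^\top\|\le C/D$ and $\operatorname{Var}(u_i^\top Gu_i)\le C\|G\|^2/D$. Hence Lemma 1 applies. By Lemma 2(i),

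$$\sum_i\mathbb E'V_iZ_iV_i^\top=\langle Y\circ aa^\top\rangle_l\circ B_{l-1}+(\langle Y_{cc}r_c\rangle_l)_c+\Delta,\qquad |\Delta|\le C.$$

The right side is positive semidefinite both with and without $\Delta$. Dropping $\Delta$ therefore changes the log-determinant by $O(\sqrt D)$. The $\gamma_i$ are almost surely distinct, so we may regard $Z_i$ as a function of $\gamma_i$.

We have obtained (C1) with $\Psi_{l-1}$ in place of $\bar\Psi_{l-1}$. Its arguments lie in $\mathcal K_{CA}$, so the induction hypothesis completes the step.

For $l=0$ and $\nu_0<\infty$, the entries of $\Xi_0$ are independent with fourth moments $O(D^{-2})$. Lemma 1 applies directly and gives $\mathbb E\Psi_0=\bar\Psi_0+O(D^{-1/2})$. For Gaussian noise, concentration follows from (C2). For bounded noise, write

$$\ln(1+x^2)=2\sqrt{1+x^2}-\big[2\sqrt{1+x^2}-\ln(1+x^2)\big].$$

Both terms are even, convex and Lipschitz. Their sums over singular values are convex functions of the matrix, so Talagrand's inequality applies to each. The net argument gives uniformity, because $\operatorname{tr}B_0/D$ is bounded in mean and with probability tending to one.

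If $\nu_0=\infty$, the net bound for sample covariances gives $\|B_0-s_0\|\to0$ in probability, which suffices. ∎

### D. Proof of Theorem 1

After discarding an event of arbitrarily small probability, we may assume that the data satisfy the hypotheses of Lemma 3.

**1. Continuity.** Let $\bar\Psi(\mu)$ be the infimum over $Z$ of the first two terms of (6). The quantities $T_l$ and $S_c$ are continuous functions of the finitely many moments $\langle (Z_l)_{jk}a_ca_{c'}\rangle_l$ and $\langle (Z_l)_{jk}r_c\rangle_l$. The set $0\preceq Z_l\preceq I$ is weakly compact in $L^2(\mu_l)$, and $\langle h\rangle_l$ is convex and lower semicontinuous. The infimum is therefore attained.

The function $\bar\Psi$ is jointly continuous in $\mu$, for the weak topology, and in the parameters $\pi,b_0,\mu_0$ and the finite $\nu_l$. To see this, take a convergent sequence. By induction in (4), $b_l$ and $s_l$ converge. Couple the variables $\gamma$ (and $\tau$) so that they converge almost surely; then $a$ and $r$ converge in $L^1$.

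Given $Z$ for either of two coupled laws, take its conditional expectation given the other variable. This does not increase $\langle h\rangle$, and it changes the moments above by $o(1)$, uniformly in $Z$. Transferring $Z$ in both directions proves continuity.

Relative entropy has compact sublevel sets. Hence the set $\mathcal M$ of minimizers of $\bar\Psi(\mu)+2\sum_l\nu_l\mathrm{KL}(\mu_l\|\mathcal N)$ is non-empty and compact.

**2. The measure without labels.** Let $\mathbb Q$ be the prior reweighted by $\det(\lambda+K_L)^{-1/2}$ and normalized. We have

$$\lambda^D\le\det(\lambda+K_L)\le(\lambda+\sigma_L^2\|\phi\|_\infty^2)^D.$$

So for large $R$, the exceptional event in Lemma 3 is exponentially unlikely under $\mathbb Q$ as well.

The difference $\Phi_L-\Xi_L$ has rank at most $M$, and both matrices have norm $O(\sqrt D)$. By interlacing and Lemma 3, outside the exceptional event,

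$$\tfrac1D\ln\det(\Lambda+K_L)=\bar\Psi_L(\Lambda,T_L)+o(1),\tag{D1}$$

uniformly for diagonal $\Lambda$ with entries in $[\lambda/2,2\lambda]$. At $\Lambda=\lambda I$, unrolling (C1) shows that the right side is $\bar\Psi(\hat\mu)$ with the finite-size parameters.

By Sanov's theorem, $\hat\mu$ satisfies a large deviation principle with speed $D$ and good rate function $\sum_l\nu_l\mathrm{KL}(\mu_l\|\mathcal N)$. Varadhan's lemma [20] applies to the bounded continuous function $\bar\Psi/2$. It gives

$$-\tfrac2D\ln\mathbb E_W\det(\lambda+K_L)^{-1/2}\to F,$$

and shows that $\operatorname{dist}(\hat\mu,\mathcal M)\to0$ in $\mathbb Q$-probability.

**3. Restoring the labels.** We claim that $b_l\succ0$ and $s_{l,c}>0$ on $\mathcal M$. Assume this for $l-1$. Then $v_c>0$, so $s_{l,c}>0$.

Since $\mu_l$ has finite relative entropy, $g$ has a density. Each $m(\cdot,s_{l-1,c})$ is real analytic, and it is non-constant because Gaussian convolution is injective. If $x^\top b_lx=0$, then $\sum_cx_c\,m(g_c,s_{l-1,c})$ vanishes on a set of positive measure, and hence identically. This forces $x=0$ and proves the claim. By compactness, $b_L\succeq I/C$ near $\mathcal M$.

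Now use

$$y^\top(\lambda+K_L)^{-1}y=\min_x\big\{|x|^2+|y-\Phi_L^\top x|^2/\lambda\big\}.$$

The choice $x=P_Lb_L^{-1}\bar y$ has $\Phi_L^\top x=y+\Xi_L^\top x$. With $\mathbb Q$-probability tending to one,

$$y^\top(\lambda+K_L)^{-1}y\le(1+\|\Xi_L\|^2/\lambda)\,\bar y^\top b_L^{-1}\bar y\le C.\tag{D2}$$

The label factor in (2) is at most one, and by (D2) its $\mathbb Q$-mean is at least $1/C$. This proves the formula for the evidence. It also shows that the posterior of the hidden weights is at most $C\,\mathbb Q$.

Choose $\mu\in\mathcal M$ nearest to $\hat\mu$, together with an optimal $Z$. Statement (a) now follows from Lemma 2(ii).

**4. The diagonal of the resolvent.** Let $G=(\lambda+K_L)^{-1}$. Transfer $Z$ to $\hat\mu$ as in Step 1. The result is optimal up to $o(1)$ at $\Lambda=\lambda I$, and its values of $S_c$ change by $o(1)$.

Use it as a trial function in (D1) at $\Lambda=\lambda+\delta\operatorname{diag}(\omega)$, where $\omega\in\{\pm1\}^D$ and $0<\delta\le\lambda/2$. Uniformly in $\omega$,

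$$\tfrac1D\ln\det\big(I+\delta G\operatorname{diag}(\omega)\big)\le\frac\delta D\sum_\alpha\frac{\omega_\alpha}{\lambda+S_{c(\alpha)}}+o(1).$$

The left side is at least $\delta D^{-1}\sum_\alpha\omega_\alpha G_{\alpha\alpha}-\delta^2/\lambda^2$. Optimize over $\omega$, divide by $\delta$, and let $D\to\infty$ and then $\delta\to0$. In $\mathbb Q$-probability,

$$\frac1D\sum_\alpha\Big|G_{\alpha\alpha}-\frac1{\lambda+S_{c(\alpha)}}\Big|\to0.\tag{D3}$$

**5. Individual samples.** Append a test sample $*$ from cluster $c$, with label $\bar y_c$. Mark the enlarged objects by $+$. Steps 1–4 apply to them, with the same $\hat\mu$.

Let $f_*$ and $V_*$ be the posterior mean and variance of the test output given the hidden weights. The Schur complement formulas give

$$\frac{\det(\lambda+K_L^+)}{\det(\lambda+K_L)}=\frac1{G^+_{**}}=\lambda+V_*,\qquad\bar y_c-f_*=(\lambda+V_*)(G^+y^+)_*.$$

Since $0\le V_*\le C$, we have $\mathbb Q\le C\,\mathbb Q^+$. It therefore suffices to work under the joint law of the data and $\mathbb Q^+$. This law is invariant under permutations within a cluster, and such permutations leave $\hat\mu$ unchanged.

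Exchangeability and (D3) give $V_*-S_c\to0$. By (D2),

$$|G^+y^+|^2\le\lambda^{-1}y^{+\top}G^+y^+\le C,$$

so exchangeability also gives $(G^+y^+)_*=O_P(D^{-1/2})$. This proves (c).

Finally,

$$K_l=\Pi^\top b_l\Pi+\Pi^\top P_l^\top\Xi_l+\Xi_l^\top P_l\Pi+B_l,\qquad|P_l^\top\Xi_l|\le C.$$

By (B1), the errors in (b) tend to zero in mean square over the diagonal entries, and separately over the off-diagonal entries. Exchangeability, with up to two appended test samples, proves (b). ∎

### E. Proof of Theorem 2

(a) Fix all order parameters of a minimizer except $(\mu_L,z_L)$. Then $S=\sigma_L^2\langle z_Lw\rangle_L$. Since the logarithm lies below its tangent, $(\mu_L,z_L)$ also minimizes

$$\langle tz_Lw+h(z_L)\rangle_L+2\,\mathrm{KL}(\mu_L\|\mathcal N)$$

at fixed $t$. The pointwise minimum is $\ln(1+tw)$, attained only at $z_L=1/(1+tw)$. The Gibbs variational principle then gives $\mu_L$ as in (9). Also $S/(\lambda+S)=\nu_L\langle1-z_L\rangle_L<\nu_L$.

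We have $w\ge r>0$, because $\phi$ is not affine and $s_{L-1}>0$. By (7), $w\le v$, and $v\to0$ as $|\gamma|\to\infty$ because $b_{L-1}>0$. Thus $d\mu_L/d\mathcal N$ is non-constant and lies between two positive constants. No Gaussian law has this property.

(b) The matrix $K^\infty$ is the Gram matrix of the $D$ activations of one unit, in $L^2$ of its weights. Apply (B2) to that unit, with the average over rows replaced by an expectation. This splits the activations into a part of rank one, a remainder of bounded Hilbert–Schmidt norm, and a centered part.

By Lemma 2(i), the centered part has Gram matrix $\sigma_1^2(\langle a^2\rangle B_0+\langle r\rangle)$ up to bounded Frobenius norm. The averages here are under $\mathcal N$. Interlacing and (C2) give, uniformly in $0<Q\le1$,

$$\tfrac1D\ln\det(\lambda+QK^\infty)=\Psi_0\big(\lambda+Q\sigma_1^2\langle r\rangle,\;Q\sigma_1^2\langle a^2\rangle\big)+o(1).$$

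Drop the non-negative label term in (8). The remaining expression increases for $Q>1$. By Lemma 3,

$$-\tfrac2D\ln p_{\rm KR}\ge\ln2\pi+F_{\rm KR}-o(1),$$

where $F_{\rm KR}$ is the minimum of $\mathcal A$ over $\mu_1=\mathcal N$, constant $z_1$, and arbitrary $z_0$. This minimum is attained, so (a) implies $F_{\rm KR}>F$.

If $\nu_0=\infty$, then $w=v$. The weight $(1+tv)^{-1/2}$ is strictly decreasing in the non-constant variable $v$, so it strictly lowers the mean of $v$. ∎

### F. Proof of Theorem 3

Constants are now independent of $\lambda\in(0,1]$ and of the minimizer. For $l\ge1$ we have $b_l+s_l\le\sigma_l^2$, and the Poincaré inequality gives $s_l\le Cs_{l-1}$. Together with $S\le s_L$, these bounds show that the first claim of (b) implies the others.

**1. Tails.** For erf,

$$m=\operatorname{erf}\frac g{\sqrt{1+2s}},\qquad a=\frac{2\,e^{-g^2/(1+2s)}}{\sqrt{\pi(1+2s)}}.$$

Use $\operatorname{erfc}x\le e^{-x^2}$ for $x\ge0$ and $\operatorname{erfc}x\le2$ otherwise. For $g\ge0$,

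$$v\le\mathbb E\operatorname{erfc}^2(g+\sqrt s\zeta)\le5\,e^{-2g^2/(1+4s)}.\tag{F1}$$

For fixed $s>0$, restricting $g+\sqrt s\zeta$ to a unit interval at $g/(1+4s)$ shows that this exponent is sharp for the expectation. Both $(1-m)^2$ and $a^2$ decay at a strictly faster rate. Hence $r=\exp[-(2+o(1))g^2/(1+4s)]$.

For tanh, $a\ge e^{-2|g|}/C$ for bounded $s$. The second Hermite coefficient gives $r\ge\frac12s^2[\mathbb E\phi''(g+\sqrt s\zeta)]^2$. For fixed $s>0$ and large $|g|$, this is at least $e^{-4|g|}/C$.

Let $\rho_1=r$ in the first layer and $\rho_l=a^2$ in layers $l\ge2$. The function $r(\cdot,s_0)$ is positive, continuous and even, and $b_{l-1}\le\sigma_w^2$ for $l\ge2$. For both activations and every $\theta'>\theta$, we conclude that

$$\rho_l\ge e^{-\theta'\gamma^2}/C.\tag{F2}$$

**2. A lower bound on the action.** At a minimizer, put

$$p_l=\langle-\ln z_l\rangle_l,\qquad q_l=\langle\gamma^2\rangle_l,\qquad\xi_l=-\ln\langle z_l\rho_l\rangle_l\ge-C .$$

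By (7), $-\ln S\le C+\sum_l\xi_l$. We also have $\langle h(z_l)\rangle_l\ge p_l-1$. The Gibbs principle with test function $(1-\epsilon)\gamma^2/2$ gives $2\,\mathrm{KL}(\mu_l\|\mathcal N)\ge(1-\epsilon)q_l-C$.

For $\kappa\in[0,1]$ we have $\ln(\lambda+S)\ge(1-\kappa)\ln\lambda+\kappa\ln S$. Therefore

$$F\ge(1-\kappa)\ln\lambda-C+\sum_{l=1}^L\big[\nu p_l+\nu(1-\epsilon)q_l-\kappa\xi_l\big].\tag{F3}$$

**3. Proof of (a).** Take $\kappa=\min(1,\nu)$. As a trial, choose all $\mu_l=\mathcal N$ and all $z_l=1$, except that $z_L=\lambda$ if $\nu<1$. This gives $F\le(1-\kappa)\ln\lambda+C$.

Jensen's inequality and (F2) give $\xi_l\le p_l+\theta'q_l+C$. By (F3),

$$\sum_l\big[(\nu-\kappa)p_l+(\nu(1-\epsilon)-\kappa\theta')q_l\big]\le C .$$

Since $\nu/\kappa=\max(1,\nu)>\theta$, we can choose $\epsilon$ and $\theta'$ so that the second coefficient is positive. Thus every $q_l$ is bounded. Both activations satisfy $a^2\ge e^{-2g^2}/C$, so

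$$s_l\ge\sigma_l^2s_{l-1}\langle a^2\rangle_l\ge s_{l-1}e^{-Cq_l}/C.$$

Every $s_l$ is therefore bounded below. If $\nu>1$, the $p_l$ are also bounded, and so is $-\ln S$.

**4. Proof of (b).** We first construct a saturated trial state. Fix $0<\theta''<\theta$ and set all $z_l=1$.

If $\theta=2b_0/(1+4s_0)$, put $j=1$. Otherwise put $j=2$, and let $\mu_1$ be $\mathcal N$ conditioned on $|\gamma|>t_0$. As $t_0\to\infty$, we have $b_1\to\sigma_w^2$ and $s_1\to0$, so we may fix $t_0$ with $2b_1/(1+4s_1)\ge\theta''$.

In either case, let $\mu_j$ be $\mathcal N$ conditioned on $\theta''\gamma^2>|\ln\lambda|$, and leave the later layers Gaussian. By (F1), $s_j\le C\lambda$, and hence $S\le C\lambda$. Moreover $2\,\mathrm{KL}(\mu_j\|\mathcal N)=(1+o(1))|\ln\lambda|/\theta''$. Letting $\theta''\uparrow\theta$ gives

$$\limsup_{\lambda\to0}\frac F{|\ln\lambda|}\le-\Big(1-\frac\nu\theta\Big).\tag{F4}$$

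Suppose that $\min_l(\sigma_l^2-b_l)$ stays bounded away from zero along a sequence of minimizers with $\lambda\to0$. We have $m^2\to1$ as $|g|\to\infty$, uniformly for bounded $s$. Hence in every layer a set $\Omega_l=\{|g|\le C\}$ has probability $\eta_l\ge\eta>0$. On this set, $\rho_l\ge1/C$.

Apply Jensen's inequality separately on $\Omega_l$ and on its complement, using (F2) for the latter:

$$\eta_l\xi_l\le\langle-\mathbf 1_{\Omega_l}\ln z_l\rangle_l+C,\qquad(1-\eta_l)\xi_l\le\langle-\mathbf 1_{\Omega_l^c}\ln z_l\rangle_l+\theta'q_l+C .$$

Divide the second inequality by $\theta'>1$ and add it to the first. Since $\xi_l\ge-C$,

$$p_l+q_l\ge k\,\xi_l-C,\qquad k=\eta+\frac{1-\eta}{\theta'} .$$

Because $\theta>1$, we have $k>1/\theta$ when $\theta'$ is close to $\theta$. Because $\nu<\theta$, the number $\kappa=\min\{1,\nu(1-\epsilon)k\}$ then exceeds $\nu/\theta$ for small $\epsilon$. With this choice, (F3) gives $F\ge(1-\kappa)\ln\lambda-C$, which contradicts (F4). ∎
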